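# Linear and Smooth Center-Outward Regression Quantile Tubes: Indistinguishability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center-outward regression quantile tubes of del Barrio, González-Sanz and Hallin can be estimated consistently without a regression model. We ask what is gained by knowing that a tube is linear, or smooth, in the covariate. The response has dimension $d\ge2$, and its conditional densities are close to the uniform density on a ball.

We first show that, locally and for finitely many orders, the stated probability content is the only testable implication of a tube model that leaves all other dependence on the covariate free. We then let the joint density be $\beta$-Hölder, and the tube or the median $s$-Hölder, in an $m$-dimensional covariate, with $\beta\le s$. No estimator converges uniformly faster than $n^{-\gamma}$, where
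$$1/\gamma=\max\{2+m/s,\ 1+m/(2s)+m/(4\beta)\}.$$
On a local class of densities that are infinitely smooth in the response, this rate is attained up to a factor $n^{\epsilon}$. In particular, a tube known to be constant cannot be estimated at the root-$n$ rate if $\beta<m/4$. Without smoothness in the covariate, it admits no uniformly consistent estimator.

## 1. Introduction

### 1.1. Quantile regression, one order at a time

Since Koenker and Bassett (1978), quantile regression has made it possible to model one conditional quantile and leave the rest of the conditional distribution unspecified. This works because distributions that share a quantile pass it on to their mixtures. For instance, if the conditional median of a real response does not depend on the covariate, the pooled sample median estimates it at rate $n^{-1/2}$. The conditional densities need only be bounded below near the median. They may depend on the covariate in any other way.

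For a response $Y\in\mathbb R^d$ and a covariate $X\in\mathbb R^m$, del Barrio, González-Sanz and Hallin (2022), henceforth BGH, build regression on the center-outward quantiles of Chernozhukov et al. (2017) and Hallin et al. (2021). Their regions $\mathbb C_\pm(\tau\,|\,x)$ satisfy
$$\mathbb P\big[Y\in\mathbb C_\pm(\tau\,|\,x)\ \big|\ X=x\big]=\tau, \tag{1.1}$$
and the graph of $x\mapsto\mathbb C_\pm(\tau\,|\,x)$ is the *tube* of order $\tau$. BGH prove that optimal transport to a locally weighted empirical distribution recovers the contours in Pompeiu–Hausdorff distance. In their Section 5.2, they call for methods that exploit a known linear or polynomial form of the regression.

Carlier, Chernozhukov and Galichon (2016), whom they cite in that connection, assume linearity of the *entire* conditional quantile map. That is a model for the whole conditional distribution. The counterpart of the Koenker–Bassett model would constrain only the median, or the tubes of interest. We show that such a constraint is far less informative for $d\ge2$ than for $d=1$.

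Our first result is a construction. Take a smooth density $p$ near the uniform density on the ball, *any* point near the origin, and *any* nearly spherical regions with $p$-probabilities $\tau_1,\dots,\tau_J$. Then $p$ is the average of two densities that both have exactly this center-outward median and these quantile regions. Consequently, a candidate tube of this kind that satisfies (1.1) cannot be refuted at any sample size, even when it differs from the true tube.

Our second result measures how much smoothness of the remaining distribution is needed to overcome this. If the density is $\beta$-Hölder and the tube is $s$-Hölder in $x$, the minimax exponent in the local model of Section 3 is
$$\gamma=\min\left\{\frac1{2+m/s},\ \frac1{1+m/(2s)+m/(4\beta)}\right\}. \tag{1.2}$$
The first term is the classical exponent of Stone (1980). It is achievable if and only if $\beta\ge ms/(4s+2m)$. For constant, linear or polynomial tubes ($s=\infty$),
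$$\gamma=\min\left\{\frac12,\ \frac{4\beta}{4\beta+m}\right\}.$$
The lower bound persists if, say, all tubes of orders up to $0.99$ are known to be constant.

The lower bounds pass to every model containing ours. They do not contradict the consistency theorems of BGH, which concern one fixed distribution.

### 1.2. Outline of the paper

Section 2 treats population quantiles and their behavior under mixing. Section 3 gives the minimax bounds and a further lower bound for local averaging. Section 4 discusses related work. All proofs are in the Appendix.

## 2. Center-outward quantiles of mixtures

### 2.1. Notation

Throughout, $d\ge2$. Let $B$ be the open unit ball of $\mathbb R^d$, $S$ the unit sphere, $\omega$ its area and $\Delta$ its Laplace–Beltrami operator. We write $y=r\theta$ with $r=|y|$ and $\theta\in S$. The uniform density on $B$ is $p_0=d/\omega$. The spherical uniform distribution $\mathrm U_d$ has density $|u|^{1-d}/\omega$ on $B$. The Pompeiu–Hausdorff distance is $d_\infty$.

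The center-outward quantile map $Q_p$ of a density $p$ is the gradient of a convex function that pushes $\mathrm U_d$ forward to $p$ (McCann, 1995). The region and contour of order $\tau$ are
$$\mathbb C_p(\tau)=Q_p(\tau\overline B),\qquad \mathcal C_p(\tau)=Q_p(\tau S).$$
For $\tau=0$, both reduce to the median. Applying these definitions to conditional densities gives the regression regions, contours and median. The contour $\mathcal C_{p_0}(\tau)$ is the sphere of radius $r_\tau=\tau^{1/d}$.

All response densities below are supported on $\overline B$ and bounded away from zero and infinity there. They therefore satisfy Assumption (R) of BGH. For a positive function $\rho$ on $S$, put $D(\rho)=\{r\theta:0\le r\le\rho(\theta)\}$.

### 2.2. Medians and regions near the uniform distribution

We first describe the targets of estimation. It is convenient to allow unnormalized densities.

**Proposition 2.1.** *Fix $\tau\in[0,1)$. There is $\delta_0>0$ with the following properties, where*
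$$\mathcal U_\sigma=\{q\in C^\sigma(\overline B):\|q-p_0\|_{C^3}<2\delta_0\},\qquad\sigma\ge3.$$

*(i) For $q\in\mathcal U_3$, the median of $q/\int q$ is a point $T_0(q)\in\mathbb R^d$. If $\tau>0$, its region of order $\tau$ is $D(T_\tau(q))$ for some $T_\tau(q)\in C(S)$, and its contour is the boundary of this region.*

*(ii) For every $R$ there is $\sigma$ such that $T_\tau$ is of class $C^R$ on $\mathcal U_\sigma$.*

If two densities have the same region of order $\tau$, their average gives that region probability $\tau$. The main result of this section says that, locally, nothing else follows.

**Theorem 2.2.** *Fix $0<\tau_1<\dots<\tau_J<1$, an integer $k\ge1$ and $\epsilon>0$. There is $\delta>0$ such that the following holds. Let $p$ be a probability density on $B$, let $\mu\in\mathbb R^d$, and let $\rho_1,\dots,\rho_J$ be functions on $S$. Assume that*
$$\|p-p_0\|_{C^{k+3}}+|\mu|+\sum_j\|\rho_j-r_{\tau_j}\|_{C^{k+3}}\le\delta,\qquad\int_{D(\rho_j)}p=\tau_j\quad(j\le J). \tag{2.1}$$
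*Then $p=(p_++p_-)/2$ for two probability densities with $\|p_\pm-p_0\|_{C^k}\le\epsilon$ that both have median $\mu$ and satisfy*
$$\mathbb C_{p_+}(\tau_j)=\mathbb C_{p_-}(\tau_j)=D(\rho_j)\qquad(j\le J).$$
*The densities $p_\pm\in C(\overline B)$ can be chosen to depend continuously on $(p,\mu,\rho_1,\dots,\rho_J)$.*

**Corollary 2.3.** *Keep the constants of Theorem 2.2.*

*(i) Let $\mathrm P$ be a distribution of $(X,Y)$ with atomless marginal $\mathrm P_X$ and conditional densities $p(\cdot|x)$. Suppose that $x\mapsto(p(\cdot|x),\mu(x),\rho_1(\cdot|x),\dots,\rho_J(\cdot|x))$ is Borel and satisfies (2.1) for every $x$.*

*Let $\mathcal N$ be the set of distributions with marginal $\mathrm P_X$, conditional densities within $\epsilon$ of $p_0$ in $C^k$, regression median $\mu(x)$, and regression regions $D(\rho_j(\cdot|x))$ of orders $\tau_j$. For every $n$, a test based on $n$ i.i.d. observations that has level $\alpha$ on $\mathcal N$ has power at most $\alpha$ at $\mathrm P$.*

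*(ii) On no $C^k$ neighborhood of $p_0$ is the median, or the region of a given order, the unique minimizer of the expectation of a fixed loss function of one observation.*

For example, let $Y$ be uniform on $B$ and independent of $X$, and let $\mu(\cdot)$ be any measurable function of small enough supremum norm. No test can refute the claim that the regression median is $\mu(x)$ and the regions are the balls $\mu(x)+r_{\tau_j}\overline B$.

## 3. Estimation of linear and smooth tubes

### 3.1. The model

Fix $\tau\in[0,1)$, $x_0\in[0,1]^m$, $L>0$ and $\delta\in(0,\delta_0]$. Put
$$\mathcal K=\big\{q\in C^\infty(\overline B):\ \|q-p_0\|_{C^3}\le\delta,\ \ \|q-p_0\|_{C^k}\le M_k\ \text{for all }k\big\}.$$
The finite constants $M_k$ are arbitrary subject to $M_k\ge M_k^*$. The sequence $M_k^*$, defined after Lemma A.3, depends only on $d$ and $\tau$. The set $\mathcal K$ is convex, and compact in every $C^\sigma(\overline B)$.

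Let $\mathcal H^\beta$ be the Hölder space on $[0,1]^m$ in which derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. Take $0\le\beta\le s\le\infty$, with $\beta<\infty$ and $s>0$.

**Definition 3.1.** The model $\mathcal M(\beta,s)$ consists of the probability densities $f$ on $[0,1]^m\times B$ that satisfy three conditions.

(a) For every $x$, the function $f_x=f(x,\cdot)$ belongs to $\mathcal K$.

(b) For every $y$, $\|f(\cdot,y)-p_0\|_{\mathcal H^\beta}\le L$. This is omitted if $\beta=0$.

(c) Every coordinate of $x\mapsto T_\tau(f_x)-T_\tau(p_0)$ has $\mathcal H^s$ norm at most $L$. If $s=\infty$, every coordinate is instead a polynomial of degree at most a fixed $s_0\ge0$.

For $\tau>0$, the coordinates are the values at the points $\theta\in S$. The design density $\int f_x$ is unknown.

Write $\mathcal C_f(\tau|x)$ for the regression contour, or for the regression median if $\tau=0$. The minimax risk from $n$ i.i.d. observations is
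$$\mathcal R_n(\beta,s)=\inf_{\widehat{\mathcal C}}\ \sup_{f\in\mathcal M(\beta,s)}\mathrm E_f\,d_\infty\big(\widehat{\mathcal C},\mathcal C_f(\tau|x_0)\big).$$
Let $\mathcal M_0(\beta)\subset\mathcal M(\beta,\infty)$ be the submodel in which $X$ is uniform and the conditional quantile map, restricted to $\{|u|\le\tau\}$, does not depend on $x$.

### 3.2. Minimax rates for regression contours and medians

Define $\gamma$ by (1.2), with $\gamma=0$ if $\beta=0$.

**Theorem 3.2.** *There is $c>0$ such that $\mathcal R_n(\beta,s)\ge c\,n^{-\gamma}$ for all $n$. The bound holds even if $X$ is known to be uniform. For $s=\infty$, it holds over $\mathcal M_0(\beta)$.*

**Theorem 3.3.** *For every $\epsilon>0$ there is $C$ such that $\mathcal R_n(\beta,s)\le C\,n^{-\gamma+\epsilon}$ for all $n$. Hence*
$$\lim_{n\to\infty}\frac{\log\mathcal R_n(\beta,s)}{\log n}=-\gamma .$$

The estimator behind Theorem 3.3 uses the relative positions of nearby covariates to remove the bias caused by mixing. The next result shows what is lost without this information. It covers the estimator of BGH with uniform kernel weights, for every deterministic bandwidth, grid and interpolation.

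**Proposition 3.4.** *Let $x_0$ be the center of $[0,1]^m$. Suppose that $\widehat{\mathcal C}$ depends only on the pairs $(i,Y_i)$ for which $|X_i-x_0|\le b$, where $b>0$ is deterministic. Then*
$$\sup_{f\in\mathcal M_0(\beta)}\mathrm E_f\,d_\infty\big(\widehat{\mathcal C},\mathcal C_f(\tau|x_0)\big)\ge c\,n^{-2\beta/(4\beta+m)},$$
*with $c>0$ independent of $n$ and $b$.*

For every $\beta>0$, this exponent is below the optimal one for constant tubes. For $\beta\le m/4$, it is exactly half of it.

## 4. Some concluding remarks

### 4.1. Relation to the recent literature

Hütter and Rigollet (2021) give minimax rates for unconditional transport maps. González-Sanz, Hallin and Yao (2025) extend the approach of BGH to time series. We know of no earlier minimax result in which a center-outward tube is smoother in $x$ than the rest of the distribution, and of no analogue of Theorem 2.2.

Differentiating transport maps through the linearized Monge–Ampère equation goes back to Loeper (2005); see also González-Sanz and Sheng (2024). González-Sanz, Sheng, Wu and Avella Medina (2026) obtain the influence function of transport quantiles for bounded reference densities, a condition that excludes $\mathrm U_d$. Our lower bounds come from the second derivative.

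Wang and Li (2027), extending Figalli (2018), prove that the center-outward median is a single point under Assumption (R). Their analysis also uses the gap between spherical harmonics of degrees one and two, on which Lemma A.2 rests. The link between mixtures and loss functions in Corollary 2.3(ii) is Osband's convex level set criterion; see Gneiting (2011).

The exponent $4\beta/(4\beta+m)$ is familiar from integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The exponent (1.2) was found for variance functions with $m=1$ by Shen, Gao, Witten and Han (2020), and for treatment effects by Kennedy et al. (2024). Our testing argument follows the localized mixtures of Shen et al. The new input is Lemma A.3, which shows that center-outward contours behave under mixing as variances do.

The estimator follows the scheme of Taylor expansion and truncated higher-order statistics developed by Kerkyacharian and Picard (1996) and Robins et al. (2008). Lemma A.4 is a version of that truncation.

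### 4.2. Conclusions and perspectives

A root-$n$ theory of linear center-outward quantile regression must constrain how the distribution depends on the covariate beyond the tubes being modeled. In our local model, the threshold for the exponent $1/2$ is smoothness $m/4$.

Theorem 2.2 and the upper bound are proved only near the uniform distribution. We have not determined the subpolynomial factor in $\mathcal R_n$. Condition (b) also makes the design density $\beta$-Hölder. Rougher designs, studied for variance estimation by Aronow and Lopatto (2026), inherit our lower bound but may have a slower optimal rate.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.

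Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Ann. Statist.* **44** 1165–1192.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

del Barrio, E., González-Sanz, A. and Hallin, M. (2022). Nonparametric multiple-output center-outward quantile regression. arXiv:2204.11756.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. *Nonlinear Anal.* **177** 413–421.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* **106** 746–762.

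González-Sanz, A., Hallin, M. and Yao, Y. (2025). Nonparametric vector quantile autoregression. arXiv:2510.03166.

González-Sanz, A. and Sheng, S. (2024). Linearization of Monge–Ampère equations and statistical applications. Preprint.

González-Sanz, A., Sheng, S., Wu, B. and Avella Medina, M. (2026). The influence function of transport-based quantiles. arXiv:2607.19080.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* **49** 1139–1165.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* **49** 1166–1194.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

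Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

Loeper, G. (2005). On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations* **22** 343–374.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80** 309–323.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser.

Wang, Q. and Li, W. (2027). A singular Monge–Ampère equation and the center-outward median. arXiv:2612.45031.

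## Appendix

We use two standard analytic tools. The first is Schauder regularity, in the interior and for oblique boundary conditions (Gilbarg and Trudinger, 2001, Chapter 6). The second is the inverse trace theorem (Triebel, 1983, Section 3.3.3): for $0<\alpha<1$ and $i_0\le l$, any functions $g_i\in C^{l-i,\alpha}$ on a sphere, $0\le i\le i_0$, are the normal derivatives of order $i$ of a $C^{l,\alpha}$ function. This function depends linearly and boundedly on the $g_i$, and can be supported in any given neighborhood of the sphere.

Lemmas A.1–A.4 are proved in Section A.3.

### A.1. Proofs for Section 2

We work with the potential of the inverse of the quantile map. Put
$$N(\psi)=\omega^{-1}|\nabla\psi|^{1-d}\det D^2\psi,\qquad\psi_0=\frac{r^{d+1}}{d+1},$$
so that $N(\psi_0)=p_0$.

**Lemma A.1.** *Let $\mu\in B$ and $\psi\in C^1(\overline B)\cap C^2(\overline B\setminus\{\mu\})$. Suppose that $\nabla\psi(\mu)=0$, that $D^2\psi$ is positive definite off $\mu$, and that $|\nabla\psi|=1$ on $S$. Then $\nabla\psi$ is a homeomorphism of $\overline B$, $p=N(\psi)$ is a probability density, and $Q_p=(\nabla\psi)^{-1}$.*

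Let $\psi$ be radial with $\psi'=M(r)$, where $M,M'>0$. Then $N(\psi)=M'/(\omega r^{d-1})$. The derivative of $\log N$ at $\psi$ in a direction $\xi$ is
$$\frac{\xi_{rr}}{M'}+\frac rM\Big(\frac{(d-1)\xi_r}r+\frac{\Delta\xi}{r^2}\Big)-\frac{(d-1)\xi_r}M .$$
The first-order terms cancel, so the linearization of $N$ is
$$L\xi=\frac{\xi_{rr}+\kappa(r)\Delta\xi}{\omega r^{d-1}},\qquad\kappa=\frac{M'}{rM}. \tag{A.1}$$
At $\psi_0$ we call this operator $L_0$. It has $\kappa=d/r^2$.

Fix $\alpha=1/2$. For $w$ on $\overline B\setminus\{0\}$, set
$$\|w\|_{k;\lambda}=\sup_{0<t\le1}t^{-\lambda}\|w(t\,\cdot)\|_{C^{k,\alpha}(\{1/2\le r\le1\})}.$$
Let $\mathsf X^k$ and $\mathsf Y^k$ be the Banach spaces with norms $\|\cdot\|_{k+2;d+1}$ and $\|\cdot\|_{k;0}$, and let $\mathsf Z^k=C^{k+1,\alpha}(S)$. The space $\mathsf Y^k$ is an algebra containing $C^{k,\alpha}(\overline B)$. To allow the median to move, we also use
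$$\widetilde{\mathsf X}^k=\mathsf X^k\oplus\{r^d\langle\nu,\theta\rangle:\nu\in\mathbb R^d\},$$
and write $\nu(\xi)$ for the vector $\nu$ in the decomposition of $\xi$. Note that $L_0(r^d\langle\nu,\theta\rangle)=0$ and $L_0\psi_0=p_0$.

**Lemma A.2.** *For every $k\ge0$, the map $(\xi,c)\mapsto(L_0\xi-cp_0,\ \xi_r|_S)$ is an isomorphism from $\widetilde{\mathsf X}^k\times\mathbb R$ onto $\mathsf Y^k\times\mathsf Z^k$.*

Let $w\in\mathsf X^k$ be close to $\psi_0$ in $\mathsf X^0$, and let $H\in C^{k+3}(\overline B;\mathbb R^d)$ be close to the identity in $C^3$. Define
$$G(w,H)=DH^{-\top}\nabla w,\qquad N(w,H)=\frac{|r^{-d}G|^{1-d}\det(r^{1-d}DG)}{\omega\det DH}.$$
The entries of $r^{-d}G$ and $r^{1-d}DG$ lie in $\mathsf Y^k$, and $|r^{-d}G|$ is close to one. Hence $N(w,H)\in\mathsf Y^k$ is a $C^\infty$ function of $(w,H)$. So is the restriction of $|G|$ to a centered sphere, viewed in $\mathsf Z^k$.

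If $H$ is a diffeomorphism of $\overline B$ and $\psi=w\circ H^{-1}$, then
$$G=\nabla\psi\circ H,\qquad N(w,H)=N(\psi)\circ H.$$
Moreover, $r^{1-d}(D^2\psi)\circ H$ is uniformly close to $r^{1-d}D^2\psi_0$, whose eigenvalues are $1$ and $d$. Thus Lemma A.1 applies, with $\mu=H(0)$, whenever $|G|=1$ on $S$.

**Proof of Proposition 2.1.** For small $\mu$, the map $H_\mu(y)=y+(1-r^2)\mu$ is a diffeomorphism of $\overline B$. Consider the system
$$N(w,H_\mu)-(1+c)\,q\circ H_\mu=0,\qquad |G(w,H_\mu)|\big|_S-1=0 . \tag{A.2}$$
Its left side is a $C^R$ function of $(w,\mu,c,q)\in\mathsf X^k\times\mathbb R^d\times\mathbb R\times C^{k+R+2}(\overline B)$, with values in $\mathsf Y^k\times\mathsf Z^k$.

At $(\psi_0,0,0,p_0)$, a variation $(\dot w,\dot\mu,\dot c)$ changes $\psi=w\circ H_\mu^{-1}$ by
$$\xi=\dot w-(1-r^2)r^d\langle\dot\mu,\theta\rangle, \tag{A.3}$$
and changes the left side of (A.2) by $(L_0\xi-\dot cp_0,\xi_r|_S)$. Formula (A.3) identifies $\mathsf X^k\times\mathbb R^d$ with $\widetilde{\mathsf X}^k$.

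Take $k=0$ and $R=1$. Lemma A.2 and the implicit function theorem give a locally unique solution for all $q\in\mathcal U_3$, if $\delta_0$ is small. The partial derivative in $(w,\mu,c)$ is invertible at each of these solutions. By Lemma A.1, $(1+c)q$ is a probability density with median $\mu$ and regions $\{|\nabla\psi|\le\tau\}$.

Let $\tau>0$. The function $|\nabla\psi|$ is close to $r^d$ uniformly on $\overline B$, and in $C^1$ on an annulus around $r=r_\tau$. After decreasing $\delta_0$, it therefore crosses the level $\tau$ exactly once on each ray, with positive derivative. This proves (i).

Now take $k=R+1$, $\sigma=k+R+2$ and $q\in\mathcal U_\sigma$. On a fixed annulus, the rescalings $t^{-d-1}w(t\,\cdot)$ are bounded in $C^{2,\alpha}$. They solve smooth, uniformly elliptic equations, with bounds independent of $t$. The boundary condition on $S$ is oblique. Difference quotients and Schauder estimates therefore give $w\in\mathsf X^k$.

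The same estimates, applied to the linearized system, show that the partial derivative is invertible at level $k$. The implicit function theorem at that level, with local uniqueness at level $0$, shows that $q\mapsto(w,\mu)\in\mathsf X^k\times\mathbb R^d$ is $C^R$ on $\mathcal U_\sigma$. For $\tau>0$, apply the theorem once more, in $C(S)$, to
$$\big|G(w,H_\mu)\big(H_\mu^{-1}(\rho(\theta)\theta)\big)\big|=\tau .$$
This equation is $C^R$ in $(q,\rho)$, and its derivative in $\rho$ is multiplication by a positive function. This proves (ii). ∎

**Proof of Theorem 2.2.** Write $r_j=r_{\tau_j}$.

*Step 1: a radial splitting of $p_0$.* Choose $\eta\in C_c^\infty((0,1))$ with $\eta(r_j)=0$ and $\eta'(r_j)\ne0$ for all $j$. Choose $r_0>0$ so that $\eta=0$ on $[0,2r_0]$. We may multiply $\eta$ by as small a constant as we wish.

Let $\psi_\pm$ be radial, with $\psi_\pm(0)=0$ and $\psi_\pm'=r^d\pm\eta$. Then
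$$N(\psi_\pm)=p_0\pm f^\circ,\qquad f^\circ=\frac{\eta'}{\omega r^{d-1}},\qquad\psi_\pm'(r_j)=\tau_j,\qquad\psi_\pm'(1)=1 .$$
Let $L_\pm$ and $\kappa_\pm$ be given by (A.1). For small $\eta$, Lemma A.2 remains true with $L_-$ in place of $L_0$, since the difference has small operator norm.

The purpose of $\eta$ is that $\kappa_+(r_j)\ne\kappa_-(r_j)$. Fix disjoint open intervals $I_j\ni r_j$, with closures in $(2r_0,1)$, such that $\kappa_+\ne\kappa_-$ on these closures.

*Step 2: the nonlinear system.* Take smooth cutoffs with $\chi_0=1$ near $0$, $\operatorname{supp}\chi_0\subset[0,r_0)$, $\chi_j(r_j)=1$ and $\operatorname{supp}\chi_j\subset I_j$. For small $\delta$,
$$H(y)=y+\chi_0(r)\mu+\sum_j\chi_j(r)\big(\rho_j(\theta)-r_j\big)\theta$$
is a diffeomorphism of $\overline B$ that sends $0$ to $\mu$ and $r_j\overline B$ onto $D(\rho_j)$. Put $q=p\circ H$.

Let $\mathsf F$ be the space of $f\in C^{k,\alpha}(\overline B)$ that vanish for $r\le r_0$. We seek $w_\pm\in\mathsf X^k$, $f\in\mathsf F$ and constants $c_0,\dots,c_J$ such that
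$$\begin{aligned}
N(w_+,H)&=q+f,& N(w_-,H)&=(1+c_0)q-f&&\text{in }B,\\
|G(w_+,H)|&=1,&|G(w_-,H)|&=1&&\text{on }S,\\
|G(w_+,H)|&=\tau_j,&|G(w_-,H)|&=\tau_j+c_j&&\text{on }r_jS.
\end{aligned} \tag{A.4}$$
For $(H,q)=(\mathrm{Id},p_0)$, a solution is $(\psi_+,\psi_-,f^\circ,0)$. The linearized system at this solution is
$$\begin{aligned}
L_+w_+-f&=F_+,&L_-w_-+f-c_0p_0&=F_-,\\
\partial_rw_+|_S&=g_+,&\partial_rw_-|_S&=g_-,\\
\partial_rw_+|_{r_jS}&=g_{j,+},&\partial_rw_-|_{r_jS}-c_j&=g_{j,-}.
\end{aligned} \tag{A.5}$$

*Step 3: a right inverse.* We solve (A.5) for arbitrary $F_\pm\in\mathsf Y^k$ and $g_\pm,g_{j,\pm}\in\mathsf Z^k$.

Lemma A.2 gives $(\xi,c)$ with $L_0\xi=F_++cp_0$ and $\xi_r|_S=0$. Subtracting $c\psi_0+r^d\langle\nu(\xi),\theta\rangle$ gives a solution of $L_0w=F_+$ in $\mathsf X^k$. Cut it off between $r_0$ and $2r_0$. Then add extensions of the data $g_+,g_{j,+}$, supported in $\{r>2r_0\}$. Call the result $w_+$, and put $f=L_+w_+-F_+\in\mathsf F$. The left column of (A.5) now holds.

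Next, Lemma A.2 for $L_-$ gives $w_-\in\widetilde{\mathsf X}^k$ and $c_0$ that satisfy the first two equations of the right column. It remains to make $\nu(w_-)$ vanish and to correct the traces on the spheres $r_jS$.

For this we use pairs $(a_+,a_-)$ that vanish near $S$ and satisfy
$$(a_++a_-)_{rr}+\Delta(\kappa_+a_++\kappa_-a_-)=0. \tag{A.6}$$
We also require $a_+$ to be supported in $\{r\in\bigcup_jI_j\}$, with $\partial_ra_+=0$ on every $r_jS$. Equation (A.6) says that $L_+a_++L_-a_-=0$. Adding $(a_+,a_-,L_+a_+)$ to $(w_+,w_-,f)$ therefore preserves all the equations already solved.

*Correction at the origin.* Let $\Gamma$ solve $\Gamma''=(d-1)\kappa_-\Gamma$, with $\Gamma=r^d$ near $0$. Let $\chi$ be smooth, equal to one to the left of a compact subinterval of $I_1\cap(0,r_1)$, and zero to its right. For $\nu\in\mathbb R^d$, put $v=\chi\Gamma\langle\nu,\theta\rangle$. Then
$$v_{rr}+\kappa_-\Delta v=e(r)\langle\nu,\theta\rangle,$$
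with $e$ supported in that subinterval. The pair
$$a_+=\frac{e(r)\langle\nu,\theta\rangle}{(d-1)(\kappa_+-\kappa_-)},\qquad a_-=v-a_+$$
satisfies (A.6), and $\nu(a_-)=\nu$. Choosing $\nu=-\nu(w_-)$ brings $w_-$ into $\mathsf X^k$.

*Correction on $r_jS$.* The constant $c_j$ absorbs the mean of the remaining error. It thus suffices to produce any trace $g\in\mathsf Z^k$ with mean zero. Since $\Delta^{-1}g\in C^{k+3,\alpha}(S)$, there is $\zeta\in C^{k+4,\alpha}$, supported in $\{r\in I_j\}$, such that
$$(\zeta,\zeta_r,\zeta_{rr},\zeta_{rrr})=\big(0,\ \Delta^{-1}g,\ 0,\ -\kappa_-(r_j)g\big)\quad\text{at }r=r_j .$$
Define $a_\pm\in C^{k+2,\alpha}$, supported in the same annulus, by
$$a_++a_-=\Delta\zeta,\qquad\kappa_+a_++\kappa_-a_-=-\zeta_{rr}.$$
Then (A.6) holds. At $r=r_j$ we have $a_\pm=0$, and hence
$$\partial_ra_++\partial_ra_-=g,\qquad\kappa_+\partial_ra_++\kappa_-\partial_ra_-=\kappa_-g .$$
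So $\partial_ra_+=0$ and $\partial_ra_-=g$ there, as required.

Every operation above is bounded and linear. Thus (A.5) has a bounded linear right inverse.

*Step 4: conclusion.* Restrict the increments of the unknowns in (A.4) to the range of this right inverse. The implicit function theorem gives a solution for $(H,q)$ near $(\mathrm{Id},p_0)$ in $C^{k+3}\times\mathsf Y^k$, depending continuously on $(H,q)$. By Lemma A.1, applied to $w_\pm\circ H^{-1}$,
$$p_+=p+f\circ H^{-1},\qquad p_-=(1+c_0)p-f\circ H^{-1}$$
are probability densities with median $\mu$. Adding their integrals gives $c_0=0$.

The inverse of $Q_{p_+}$ maps $\partial D(\rho_j)$ injectively into the sphere $\tau_jS$, and onto it by invariance of domain. So it maps $D(\rho_j)$ onto $\tau_j\overline B$, which means that $D(\rho_j)=\mathbb C_{p_+}(\tau_j)$. Likewise, $D(\rho_j)=\mathbb C_{p_-}(\tau_j+c_j)$. Therefore
$$\tau_j=\int_{D(\rho_j)}p=\tau_j+c_j/2,$$
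and $c_j=0$. Finally, $\|p_\pm-p_0\|_{C^k}\le\epsilon$ if first $\eta$ and then $\delta$ are small enough. ∎

**Proof of Corollary 2.3.** (i) Theorem 2.2 gives jointly measurable densities $p_\pm(y|x)$. Partition $\mathbb R^m$ into $K$ sets of $\mathrm P_X$-probability $1/K$. On each set, use $p_+$ or $p_-$ according to an independent fair sign. Every resulting distribution belongs to $\mathcal N$.

Average the laws of the sample over the signs. When $X_1,\dots,X_n$ lie in distinct sets, the responses are conditionally independent with densities $p(\cdot|X_i)$. The average is therefore within $n^2/K$ of $\mathrm P^{\otimes n}$ in total variation. The power at $\mathrm P$ is at most $\alpha+n^2/K$, and $K$ is arbitrary.

(ii) Apply Theorem 2.2 to $p=p_0$, a small $\mu\ne0$ and the region $\mu+r_\tau\overline B$. A common minimizer of the expected losses under $p_+$ and $p_-$ also minimizes the expected loss under $p_0$. But $p_0$ has median $0$ and region $r_\tau\overline B$. ∎

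### A.2. Proofs for Section 3

Write $T=T_\tau$. Constants $c,C$ do not depend on $n$. The next lemma gives a curve of densities with a common contour, whose acceleration moves that contour.

**Lemma A.3.** *There are $t_0>0$ and probability densities $p_t$, $|t|\le t_0$, jointly $C^\infty$ in $(t,y)$ and equal to the uniform density $p_0$ at $t=0$, such that:*

*(i) $Q_{p_t}(u)=Q_{p_0}(u)$ for $|u|\le\tau$;*

*(ii) $DT(p_0)\,\ddot p\ne0$, where $\ddot p=\partial_t^2p_t|_{t=0}$.*

We set $M_k^*=\sup_{|t|\le t_0}\|p_t-p_0\|_{C^k}$. For small $|t|$ and $|a|$, the set $\mathcal K$ then contains $p_t$ and
$$\bar p_a=\frac1{2\pi}\int_0^{2\pi}p_{a\cos v}\,dv .$$
The curve $a\mapsto\bar p_a$ is smooth and even, with second derivative $\ddot p/2$ at zero. By Proposition 2.1, $a\mapsto T(\bar p_a)$ is also smooth and even, and its second derivative at zero does not vanish. Since $\mathcal C_{p_0}(\tau)$ is a centered sphere or the origin, for small $a$ we get
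$$d_\infty\big(\mathcal C_{\bar p_a}(\tau),\mathcal C_{p_0}(\tau)\big)\ge\|T(\bar p_a)-T(p_0)\|\ge ca^2 . \tag{A.7}$$

**Proof of Theorem 3.2.** The minimax risk is nonincreasing in $n$, so we may take $n$ large. Let $X$ be uniform, and put
$$\varepsilon=n^{-\gamma},\qquad b=\varepsilon^{1/s},\qquad a^2=c_1\varepsilon,$$
with $c_1$ small. Let $a(x)=a\chi((x-x_0)/b)$, where $0\le\chi\le1$ is smooth, is supported in the unit ball and has $\chi(0)=1$. For $s=\infty$, take $b=1$ and $a(x)\equiv a$. Define
$$f^*(x,y)=\bar p_{a(x)}(y).$$

By evenness and the chain rule, the $x$-derivatives of order $j\ge0$ of $f^*-p_0$ and of $T(f^*_x)-T(p_0)$ are $O(a^2b^{-j})$. For finite $s$, their $\mathcal H^s$ norms are therefore $O(c_1)$. Since $\beta\le s$, we have $f^*\in\mathcal M(\beta,s)$. For $s=\infty$, we have $f^*\in\mathcal M_0(\beta)$.

We shall construct a prior on densities in the model that all have contour $\mathcal C_{p_0}(\tau)$ at every $x$. The resulting law of the sample will be within squared Hellinger distance $Cc_1^2$ of its law under $f^*$. Le Cam's two-hypothesis bound and (A.7) then give a risk of at least $ca^2$, which proves the theorem.

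*Case 1: $\gamma=1/(2+m/s)$.* Use the single density $f\equiv p_0$. The squared Hellinger distance is at most $Cnb^ma^4=Cc_1^2$.

*Case 2: $\gamma<1/(2+m/s)$.* Define $h$ by
$$n^2b^mh^m\varepsilon^2=1 .$$
If $\beta>0$, then $h=\varepsilon^{1/(2\beta)}$ and $m/(4\beta)>1+m/(2s)$. It follows that $h\le b$ and
$$nh^m=\varepsilon^{\,m/(4\beta)-1-m/(2s)}\to0 .$$
If $\beta=0$, then $b=1$ and $h^m=n^{-2}$, so again $h\le b$ and $nh^m\to0$.

Let $g$ be smooth, equal to one on $[0,1]^m$ and supported in $[-1,2]^m$. Let $V_l$, $l\in\mathbb Z^m$, be independent and uniform on $[0,2\pi]$. Set
$$\Phi(x)=\sum_lV_l\,g(x/h-l),\qquad f^V(x,y)=p_{a(x)\cos\Phi(x)}(y).$$
The $x$-derivatives of order $j$ of $f^V-p_0$ are $O(ah^{-j})$. For $\beta>0$, its $\mathcal H^\beta$ norm is therefore $O(ah^{-\beta})=O(\sqrt{c_1})$. By Lemma A.3(i), $f^V$ belongs to both $\mathcal M_0(\beta)$ and $\mathcal M(\beta,s)$, and has the required contour.

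At each $x$, some $V_l$ enters $\Phi(x)$ with coefficient one. Hence $\Phi(x)$ is uniform modulo $2\pi$, and
$$\mathrm E_Vf^V(x,y)=f^*(x,y). \tag{A.8}$$

Condition on the covariates. Responses with $a(X_i)=0$ are independent and uniform under both laws. Join two of the other covariates when $|X_i-X_j|_\infty\le3h$. Different components of this graph involve disjoint sets of variables $V_l$. Both conditional laws of the responses thus factor over the components.

For a component with $k$ vertices, the likelihood ratio is
$$\mathrm E_V\prod_i(1+\eta_i),\qquad\eta_i=\frac{f^V(X_i,Y_i)}{f^*(X_i,Y_i)}-1 .$$
Here $|\eta_i|\le Ca\le1$, and $\mathrm E_V\eta_i=0$ by (A.8). The ratio equals one if $k=1$, and is within $2^k(Ca)^2$ of one otherwise. A component with $k\ge2$ therefore has squared Hellinger distance at most $C4^ka^4$.

By counting spanning trees, the expected number of components of size $k$ is at most
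$$\binom nk k^{k-2}(2b)^m(6h)^{m(k-1)}\le e^k\,n(2b)^m\big(n(6h)^m\big)^{k-1}.$$
Squared Hellinger distance is subadditive over products, and $nh^m\to0$. Summing over $k\ge2$ bounds the squared distance between the laws of the sample by $Ca^4n^2b^mh^m=Cc_1^2$. ∎

For the upper bound, we need to estimate integrals of products of Hölder functions.

**Lemma A.4.** *Fix $\beta>0$, $A>0$ and an integer $k\ge1$. Let $(X_i,Z_i)$, $i\le n$, be i.i.d. in $[0,1]^m\times[-1,1]^k$, where $X_1$ has a density bounded by $A$. Suppose that*
$$\mathrm E[Z_{1l}F(X_1)]=\int Fg_l\quad\text{for all bounded }F,\qquad\|g_l\|_{\mathcal H^\beta}\le A\qquad(l\le k).$$
*Let $I\subset[0,1]^m$ be a cube with $n|I|\ge1$, let $|K|\le1$ be a known function, and let $n^{-2}\le h^m\le n^{-1}$. For large $n$, some estimator of $|I|^{-1}\int_IKg_1\cdots g_k$ has root mean squared error at most*
$$C(\log n)^k\big\{h^{2\beta}+(n^2|I|h^m)^{-1/2}\big\},$$
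*where $C$ depends only on $m,\beta,A,k$.*

**Proof of Theorem 3.3.** The case $\beta=0$ is trivial, because all contours lie in $\overline B$. Let $\beta>0$. We may assume that $2n$ observations are available and that $n$ is large. It suffices to estimate $T(f_{x_0})$ in norm, since the supremum distance between radial functions bounds the distance $d_\infty$ between their graphs.

Put $\varepsilon=n^{-\gamma}$, $b=\varepsilon^{1/s}$ and $h=\min\{n^{-1/m},\varepsilon^{1/(2\beta)}\}$. By (1.2),
$$n^{-2}\le h^m\le n^{-1},\qquad nb^m\ge\varepsilon^{-2},\qquad h^{2\beta}+(n^2b^mh^m)^{-1/2}\le2\varepsilon . \tag{A.9}$$

*Step 1: localization.* Let $W\subset[0,1]^m$ be a cube of side $b$ containing $x_0$. Choose $K$, bounded uniformly in $n$, such that $|W|^{-1}\int_WKP=P(x_0)$ for every polynomial $P$ of degree less than $s$. For $s=\infty$, use degree at most $s_0$. The rescaled reproducing kernel of this polynomial space has these properties. Condition (c) gives
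$$\Big\|T(f_{x_0})-\frac1{|W|}\int_WK(x)T(f_x)\,dx\Big\|\le C\varepsilon . \tag{A.10}$$

Fix $0<\eta<\gamma/(2m)$, and split $W$ into $\lceil n^\eta\rceil^m$ equal cubes $I$. Put $\eta'=\eta\min(\beta,1)$. Choose an integer $R\ge2/\eta'$, and then $\sigma$ such that $T$ is $C^{R+1}$ on $\mathcal U_\sigma$. Its derivatives up to order $R+1$ are bounded on the compact set $\mathcal K$.

*Step 2: discretization of the response.* Let $\ell=\lfloor n^\zeta\rfloor$, where $\zeta>0$ is chosen last. Let $e_1,\dots,e_D$ be an $L^2(B)$-orthonormal basis of the polynomials of degree at most $\ell$, and let $P_\ell$ be the projection onto their span.

Markov's inequality for polynomials gives $\|v\|_{C^\sigma}\le C\ell^A\|v\|_{L^2}$ on this span, with $A=d+2\sigma$. Also $D\le C\ell^A$. Jackson's theorem gives $\sup_{q\in\mathcal K}\|q-P_\ell q\|_{L^2}=O(\ell^{-j})$ for every $j$. Summing over dyadic degrees gives the same decay in $C^\sigma$, so
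$$\sup_{q\in\mathcal K}\|q-P_\ell q\|_{C^\sigma}\le C/n . \tag{A.11}$$
The functions $g_i(x)=\int e_i(y)f(x,y)\,dy$ have uniformly bounded $\mathcal H^\beta$ norms. They satisfy $\mathrm E[e_i(Y)F(X)]=\int Fg_i$.

*Step 3: a pilot estimator.* On each cube $I$, use the first $n$ observations to compute
$$\bar g_i=\frac1{n|I|}\sum_{j\le n}e_i(Y_j)\mathbf 1_I(X_j).$$
By (A.9), $n|I|\ge cn^{2\gamma-m\eta}\ge cn^{3\eta}$. Bernstein's inequality and Hölder continuity show that, outside an event of probability $O(1/n)$,
$$|\bar g_i-g_i(x)|\le C\ell^An^{-\eta'}\qquad\text{for all }i,\text{ all }I\text{ and all }x\in I .$$
From a countable dense subset of $\mathcal K$, choose $q_I$ that minimizes the $C^\sigma$ distance to $\sum_i\bar g_ie_i$ up to $1/n$. Outside the exceptional event, and for small $\zeta$,
$$\sup_{x\in I}\|f_x-q_I\|_{C^\sigma}\le C\ell^{3A}n^{-\eta'}\le n^{-\eta'/2}.$$

*Step 4: reduction to products.* Since $\mathcal K$ is convex, Taylor's formula and (A.11) give, for $x\in I$,
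$$T(f_x)=\sum_{k=0}^R\frac1{k!}D^kT(q_I)\Big[\Big(\sum_i\big(g_i(x)-\langle q_I,e_i\rangle\big)e_i\Big)^{\otimes k}\Big]+O(1/n).$$
On the exceptional event the remainder is bounded, so its expected norm is $O(1/n)$.

The sum is a polynomial of degree at most $R$ in $g_1(x),\dots,g_D(x)$. Its coefficients lie in $C(S)$ or $\mathbb R^d$ and depend only on the first $n$ observations. The sum of their norms is at most $C\ell^{2AR}$.

Estimate the $K$-weighted average over $I$ of each nonconstant monomial by Lemma A.4. Use the other $n$ observations, and the variables $e_i(Y)/(C\ell^A)$. Multiply by the coefficients, sum, and average over the cubes $I$. By (A.9), (A.10) and the triangle inequality, the resulting estimator satisfies
$$\mathrm E\|\widehat T-T(f_{x_0})\|\le C\ell^{3AR}(\log n)^R\,n^{m\eta/2}\,\varepsilon ,$$
uniformly over $\mathcal M(\beta,s)$. Choosing first $\eta$ and then $\zeta$ small makes this $O(n^{-\gamma+\epsilon})$. ∎

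**Proof of Proposition 3.4.** We may assume $b\le\sqrt m$. Let $W=\{x\in[0,1]^m:|x-x_0|\le b\}$, and consider
$$f(x,y)=p_{t(x)}(y),\qquad t(x)=a\sin\big((x-x_0)_1/b\big),\qquad a=c_1b^\beta .$$
For small $c_1$, this density belongs to $\mathcal M_0(\beta)$ and has contour $\mathcal C_{p_0}(\tau)$.

The average of $t$ over $W$ is zero. The average of $t^2$ is $va^2$, with $v$ bounded below in terms of $m$. Hence the average $\tilde p\in\mathcal K$ of $f_x$ over $W$ satisfies
$$\tilde p=p_0+\tfrac12va^2\,\ddot p+O(a^3)$$
in every $C^\sigma$. As in (A.7), its contour is at distance at least $ca^2$ from $\mathcal C_{p_0}(\tau)$. The density $(x,y)\mapsto\tilde p(y)$ also belongs to $\mathcal M_0(\beta)$. It gives the data used by $\widehat{\mathcal C}$ the same law as $f$ does. The maximal risk is therefore at least $cb^{2\beta}$.

Next compare $p_0$ and $\bar p_a$, both independent of $x$, with $a^2=c_1\min\{1,(nb^m)^{-1/2}\}$. The laws of the data used are within squared Hellinger distance $Cnb^ma^4\le Cc_1^2$. By (A.7), the maximal risk is at least $c\min\{1,(nb^m)^{-1/2}\}$. For every $b$, the larger of these two bounds is at least $cn^{-2\beta/(4\beta+m)}$. ∎

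### A.3. Proofs of Lemmas A.1–A.4

**Proof of Lemma A.1.** The derivative of $\psi$ along any segment is strictly increasing. So $\psi$ is strictly convex and $\nabla\psi$ is injective. By invariance of domain, $\nabla\psi(S)=S$ and $\nabla\psi(B)$ is open. The latter set is connected, is relatively closed in $\mathbb R^d\setminus S$, and contains $0$. It therefore equals $B$.

A change of variables shows that $\nabla\psi$ pushes $N(\psi)\,dy$ forward to $\mathrm U_d$. Its inverse is the gradient of the Legendre transform of $\psi$, and is thus $Q_p$ by McCann's uniqueness theorem. ∎

**Proof of Lemma A.2.** The map is bounded, so it suffices to prove that it is bijective. Let $(F,g)$ be the data. The projections onto spherical harmonics of degrees $0$ and $1$ are bounded on our spaces. The coefficient $z(r)$ of a harmonic of degree $l$ in $\xi$ must solve
$$r^2z''-d\,l(l+d-2)z=\omega r^{d+1}\phi(r),$$
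where $\phi$ is the corresponding coefficient of $F+cp_0$.

*Degrees 0 and 1.* The characteristic exponents $(\lambda_1,\lambda_2)$ are $(0,1)$ and $(1-d,d)$, respectively. They are all smaller than $d+1$. The unique solution that is $O(r^{d+1})$ is
$$z(r)=\frac\omega{\lambda_2-\lambda_1}\int_0^r\big[(r/t)^{\lambda_2}-(r/t)^{\lambda_1}\big]t^d\phi(t)\,dt,$$
and it has the regularity required in $\mathsf X^k$. In degree $0$, the constant $c$ contributes $c\psi_0$, so the boundary condition determines $c$. In degree $1$, the boundary condition determines the free term $r^d\langle\nu,\theta\rangle$.

*Degrees at least 2: uniqueness.* A homogeneous solution that is $O(r^{d+1})$ is a multiple of $r^\lambda$ with $\lambda>0$. It vanishes if $z'(1)=0$.

*Degrees at least 2: existence.* Let $F$ and $g$ be orthogonal to degrees $0$ and $1$. Write $\xi=r^{d+1}v(t,\theta)$ with $t=-\log r$. The problem becomes
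$$v_{tt}-(2d+1)v_t-\mathcal Av=\omega F,\qquad\big((d+1)v-v_t\big)\big|_{t=0}=g,$$
where $\mathcal A=-d\Delta-d(d+1)$. On degrees at least $2$ we have $-\Delta\ge2d$, and hence $\mathcal A\ge d(d-1)>0$.

First impose $v=0$ at $t=t_1\ge2$. With norms and inner products in $L^2(S)$, the quadratic form of the problem is
$$\int_0^{t_1}\big(\|v_t\|^2+\langle\mathcal Av,v\rangle\big)\,dt+\tfrac12\|v(0)\|^2 .$$
It is coercive on the $H^1$ functions orthogonal to degrees $0$ and $1$. The Lax–Milgram lemma gives a solution, which is $C^{k+2,\alpha}$ by elliptic regularity.

Consider a point where $\|v(t)\|$ is maximal. If it is interior, then $\langle v,v_t\rangle=0$ and $\langle v,v_{tt}\rangle\le0$ there, so
$$d(d-1)\|v\|\le\omega\sup_t\|F(t)\|.$$
If it is $t=0$, then $\langle v,v_t\rangle\le0$ there, so $(d+1)\|v\|\le\|g\|$. Thus $\sup_t\|v(t)\|$ is bounded independently of $t_1$.

Local Schauder estimates now bound $v$ in $C^{k+2,\alpha}$ on every piece of the cylinder of unit length, uniformly in the piece and in $t_1$. A subsequential limit as $t_1\to\infty$ gives a solution $\xi\in\mathsf X^k$. ∎

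**Proof of Lemma A.3.** We first compute one coordinate of $DT(p_0)$. Let $F$ be smooth, with integral zero and compact support in $\{r_\tau<r<1\}$. Differentiate (A.2) at $p_0$ in the direction $F$. Since $(1+c)\int q=1$, we have $\dot c=0$. So the function $\xi$ of (A.3) solves $L_0\xi=F$, with $\xi_r=0$ on $S$.

The coefficient $z(r)=(d/\omega)\int_S\xi\,\theta_1\,d\theta$ satisfies
$$z''-\frac{d(d-1)}{r^2}z=d\,r^{d-1}\int_SF\theta_1\,d\theta,\qquad z'(1)=0 .$$
By (A.3), $z=-\dot\mu_1r^d+O(r^{d+1})$. Hence $z=-\dot\mu_1r^d$ exactly, for all $r$ below the support of $F$. The function
$$z_*(r)=\frac{r^{1-d}}{d-1}+\frac{r^d}d$$
solves the homogeneous equation and has $z_*'(1)=0$. Multiplying by $z_*$ and integrating by parts gives
$$\dot\mu_1=\frac{d(d-1)}{2d-1}\int_BF\,\Xi,\qquad\Xi(y)=z_*(r)\theta_1 .$$
For $\tau>0$, differentiating $|\nabla\psi(\rho\theta)|=\tau$ gives
$$DT_\tau(p_0)F=-\frac{\xi_r(r_\tau,\cdot)}{d\,r_\tau^{d-1}},$$
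whose $\theta_1$-coefficient is again $\dot\mu_1$. For every $\tau\in[0,1)$, then,
$$\int_BF\,\Xi\ne0\quad\Longrightarrow\quad DT(p_0)F\ne0 . \tag{A.12}$$

Now let $\phi$ be smooth, with compact support in $\{\tau<|u|<1,\ u_1>0\}$. Put
$$Q_t(u)=|u|^{1/d-1}u+t\nabla\phi(u).$$
For small $|t|$, this is the gradient of a function whose Hessian is positive definite off the origin. As in Lemma A.1, it is a homeomorphism of $\overline B$, and it is a smooth diffeomorphism off the origin.

Let $p_t$ be the density of the image of $\mathrm U_d$ under $Q_t$. Then $Q_{p_t}=Q_t$, which gives (i). The density $p_t$ equals $p_0$ outside the compact set $Q_0(\operatorname{supp}\phi)\subset\{r_\tau<r<1\}$, and is jointly smooth in $(t,y)$. Thus (A.12) applies to $F=\ddot p$. Moreover,
$$\int_B\ddot p\,\Xi=\frac{d^2}{dt^2}\Big|_{t=0}\int\Xi(Q_t)\,d\mathrm U_d=\int D^2\Xi(Q_0)[\nabla\phi,\nabla\phi]\,d\mathrm U_d .$$

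Take $\phi(u)=\lambda^{-1}\chi(u)\sin(\lambda|u|)$, with a fixed cutoff $\chi\not\equiv0$. As $\lambda\to\infty$, the last integral tends to
$$\frac12\int\chi(u)^2\,z_*''(|u|^{1/d})\,\frac{u_1}{|u|}\,d\mathrm U_d(u).$$
This is positive, because $z_*''=d(d-1)z_*/r^2>0$. Fixing a large $\lambda$ proves (ii). ∎

**Proof of Lemma A.4.** Divide $I$ dyadically into cubes of side $h_0\in[n^{-1/m}/2,\,n^{-1/m}]$, and put $h_j=2^{-j}h_0$. Let $\Pi_j$ be the $L^2(I)$ projection onto functions that are polynomials of degree less than $\beta$ on each cube of side $h_j$.

Put $E_0=\Pi_0$ and $E_j=\Pi_j-\Pi_{j-1}$. These are orthogonal projections, and their kernels satisfy $\int_IE_j(x,x')^2\,dx'\le Ch_j^{-m}$. Also
$$\|E_0g_l\|_\infty\le C,\qquad\|g_l-\Pi_jg_l\|_\infty\le Ch_j^\beta,\qquad\|E_jg_l\|_\infty\le Ch_j^\beta\quad(j\ge1).$$

Split the sample into $k$ parts of size $\lfloor n/k\rfloor$. Let $\hat g_{l,j}(x)$ be the average of $Z_{il}E_j(x,X_i)\mathbf 1_I(X_i)$ over part $l$. It has mean $E_jg_l(x)$ and second moment at most $C2^{mj}$. For $\mathbf j=(j_1,\dots,j_k)$,
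$$\widehat B_{\mathbf j}=\frac1{|I|}\int_IK\prod_l\hat g_{l,j_l}\quad\text{is unbiased for}\quad B_{\mathbf j}=\frac1{|I|}\int_IK\prod_lE_{j_l}g_l .$$
Write $[\mathbf j]=\sum_lj_l-\max_lj_l$. When bounding one term, we relabel the factors so that $j_1\ge\dots\ge j_k$.

*Variance.* We have
$$\widehat B_{\mathbf j}-B_{\mathbf j}=\sum_l\frac1{|I|}\int_IF_l\,(\hat g_{l,j_l}-E_{j_l}g_l),\qquad F_l=K\prod_{i<l}E_{j_i}g_i\prod_{i>l}\hat g_{i,j_i}.$$
Given $F_l$, the $l$th term is a centered sample mean. Since $E_{j_l}$ is an orthogonal projection, its second moment is at most $Cn^{-1}|I|^{-2}\|F_l\|_{L^2(I)}^2$. By independence, $\mathrm E\|F_l\|_{L^2(I)}^2\le C|I|2^{m[\mathbf j]}$. Hence
$$\operatorname{Var}\widehat B_{\mathbf j}\le\frac{C\,2^{m[\mathbf j]}}{n|I|}.$$

Let $J$ and $J'$ be the smallest nonnegative integers with $h_J\le h$ and $h_{J'}\le h^2$. Our estimator is the sum of $\widehat B_{\mathbf j}$ over all $\mathbf j\in\{0,\dots,J'\}^k$ with $[\mathbf j]\le J$. There are $O((\log n)^k)$ multi-indices in this range. Since $2^{mJ}\le C/(nh^m)$, each retained term has variance at most $C/(n^2|I|h^m)$.

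*Bias.* Replacing every $g_l$ by $\Pi_{J'}g_l$ changes the target by $O(h^{2\beta})$. It remains to bound $B_{\mathbf j}$ when $[\mathbf j]>J$. Such a multi-index has $k'\ge2$ positive entries.

If $k'=2$, then $j_1\ge j_2>J$, so $|B_{\mathbf j}|\le Ch^{2\beta}$. If $k'\ge3$, then
$$\prod_{l\le k'}h_{j_l}\le h_0^3\,2^{-J}=h_0^2h_J\le h^2,$$
because $h_0^2\le n^{-2/m}\le h$. Again $|B_{\mathbf j}|\le Ch^{2\beta}$. Summing these bounds over the multi-indices proves the lemma. ∎
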